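\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[round]{natbib}

\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\XS}{\mathcal{X}}
\newcommand{\US}{\mathcal{U}}
\newcommand{\PB}{\bar{\mathcal{P}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\tilde{\eta}}
\newcommand{\de}{\tilde{d}}
\newcommand{\eps}{\epsilon_{\mathrm{app}}}
\newcommand{\Bg}{B_{\nabla\eta}}
\newcommand{\sn}[1]{\|#1\|_{\circ}}

\title{A Short Convergence Proof for the Online\\ Single Time Scale Actor Critic Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

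\begin{document}
\maketitle

\begin{abstract}
Di Castro and Meir studied an online actor-critic algorithm for the average
reward in which the actor and a linear TD($\lambda$) critic use proportional
step sizes. They related it to an ordinary differential equation, and showed
that along its solutions the gradient of the average reward keeps returning to a
ball whose radius is set by the step size ratios and the approximation error.
We give a short and self-contained proof of both statements. The gradient bound
is obtained by adding three differential inequalities. The proof does not use the
fixed point of the critic, second derivatives, regeneration cycles, or any general
theorem on stochastic approximation. It also covers features which span the
constant vector, a case which the theorem allows but the original argument does
not handle.
\end{abstract}

\section{Introduction}

An actor-critic (AC) algorithm learns to control a Markov Decision Process (MDP)
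by running two estimators side by side. The critic uses temporal differences (TD)
to evaluate the current policy, and the actor uses this evaluation to follow the
gradient of the average reward $\eta(\theta)$. When their step sizes are
proportional, the algorithm has a \emph{single time scale}. The critic then chases
a moving target, and the two cannot be analyzed separately.

\citet{DM09} treated this situation for a critic whose two step sizes are
$\Gamma_w$ and $\Gamma_\eta$ times that of the actor. Their main result has two
parts. The algorithm converges to an invariant set of an ordinary differential
equation (ODE), and the solutions of this ODE satisfy
\[
\liminf_{t\to\infty}\|\nabla\eta(\theta(t))\|\le
\frac{B_1}{\Gamma_w}+\frac{B_2}{\Gamma_\eta}+B_3\,\eps ,
\]
where $\eps$ is the approximation error of the critic's features.

Our aim is a simpler proof of this result. The usual approach is to construct the
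TD fixed point, prove that it depends smoothly on the policy, and show that the
critic's weights track it. None of this is necessary. The actor sees the
critic's error only up to an additive constant, and TD learning dissipates exactly
this part of the error. The motion of the policy costs the critic an amount
\emph{linear} in the actor's speed, whereas the average reward gains an amount
\emph{quadratic} in that speed. Completing the square gives the bound. The passage
from the algorithm to the ODE is also short, because the only quantities which need
to be averaged are indicators of pairs of states.

Section \ref{sec:previous} reviews earlier work and the ideas we borrow. Section
\ref{sec:setup} fixes the model, and Section \ref{sec:main} states the algorithm
and the theorems. Section \ref{sec:comparison} compares the proof with existing
ones, and Section \ref{sec:discussion} concludes. Complete proofs are in the
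appendices. References to parts of \citet{DM09} are to the arXiv version.

\section{Previous Work}\label{sec:previous}

\subsection{Actor Critic Algorithms}

Convergence on two time scales was established by \citet{KT03} and
\citet{BSGL09}. After \citet{DM09}, finite time bounds on a single time scale were
proved for TD(0) critics by \citet{CSY21} and \citet{OG23} under independent
sampling, and by \citet{CZ23} for the average reward under Markovian sampling.
More recently, \citet{HC26} analyzed a tabular off-policy method through coupled
Lyapunov functions, and \citet{ZMSW26} studied networked average reward problems.

The argument closest to ours is that of \citet{CSY21}. They add the squared
tracking error to the objective, and use the squared mean update of the actor to
cancel the motion of the critic's target. We take both devices from them.

\subsection{Temporal Differences and Stochastic Approximation}

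\citet{TVR99} analyzed average reward TD($\lambda$) for a fixed policy when the
features do not span the constant vector. \citet{ZZM21} removed this restriction by
working modulo constants; see also \citet{XLCZ25}. The description of TD through a
Dirichlet form appears in \citet{Oll18} and \citet{LO21}. Measuring a TD learner
against a good linear predictor goes back at least to \citet{SW96}, and charging a
moving comparator its path length times the diameter of the domain is an idea from
online optimization \citep{Zin03}. Our contribution is to observe that these ideas,
combined with the Lyapunov function above, give the bound of \citet{DM09} directly.

The probabilistic part uses the shifted interpolations of \citet{KC78} and
\citet{KY97}. We condition on a delayed past, as in \citet{BRS18} and
\citet{ZXL19}, and handle the projection by an integral inequality familiar from the
theory of monotone operators \citep{Bre73}. No theorem from these works is invoked.

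\section{The Problem Setup}\label{sec:setup}

Each assumption below is made in \citet{DM09}, sometimes in a stronger form. A prime
denotes transposition, $\one$ is the vector of ones, and $\|\cdot\|$ is the
Euclidean norm or the induced matrix norm. Vectors modulo constants are measured by
\[
\sn{f}\triangleq\min_{c\in\R}\|f-c\one\|.
\]

\subsection{The Environment and the Actor}

The MDP has a finite state set $\XS$, a possibly uncountable action set $\US$,
transition probabilities $P(y|x,u)$, and rewards $|r(x)|\le B_r$. The policy with
parameter $\theta\in\R^K$ has density $\mu(u|x,\theta)$ with respect to a fixed
measure $\nu$ on $\US$. It induces the matrix $P(\theta)$ with entries
\[
P(y|x,\theta)=\int_{\US}P(y|x,u)\,\mu(u|x,\theta)\,\nu(du).
\]
Let $\PB$ be the closure of $\{P(\theta):\theta\in\R^K\}$, a compact set of
stochastic matrices.

\begin{assumption}\label{as:chain}
Every matrix in $\PB$ is irreducible and aperiodic.
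\end{assumption}

\begin{assumption}\label{as:policy}
The density $\mu$ is continuously differentiable in $\theta$, and
$\nabla\mu(u|x,\theta)=\mu(u|x,\theta)\psi(x,u,\theta)$ with
$\|\psi(x,u,\theta)\|\le B_\psi$.
\end{assumption}

\subsection{Performance Measures}

Let $\pi(\theta)$ be the stationary distribution of $P(\theta)$, and let
$\Pi(\theta)=\mathrm{diag}(\pi(\theta))$. The \emph{average reward} is
$\eta(\theta)=\pi(\theta)'r$. The \emph{differential value function} $h(\theta)$ is
the solution of Poisson's equation
\begin{equation}\label{eq:poisson}
(I-P)h=r-\eta\one
\end{equation}
which vanishes at a fixed state $x^*$. As here, we often omit the argument $\theta$.

\subsection{The Critic's Approximation}

The critic approximates $h$ by $\Phi w$, where $w\in\R^L$ and the rows of $\Phi$ are
the feature vectors $\phi(x)'$.

\begin{assumption}\label{as:features}
The matrix $\Phi$ has rank $L$.
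\end{assumption}

With $\|f\|_\Pi^2=f'\Pi f$, the least squares weights and the approximation error are
\[
w^*(\theta)\triangleq(\Phi'\Pi\Phi)^{-1}\Phi'\Pi h,\qquad
\eps\triangleq\sup_\theta\|\Phi w^*(\theta)-h(\theta)\|_{\Pi(\theta)}.
\]
The next lemma contains all the regularity we need. It is proved in Appendix
\ref{app:lemmas}, together with Lemmas \ref{lem:actor} and \ref{lem:critic} below.

\begin{lemma}\label{lem:regular}
Under Assumptions \ref{as:chain}--\ref{as:features} the following hold.
\begin{enumerate}
\item The map $\theta\mapsto P(\theta)$ is continuously differentiable, with
\begin{equation}\label{eq:gradP}
\nabla P(y|x,\theta)=\int_{\US}P(y|x,u)\,\nabla\mu(u|x,\theta)\,\nu(du),
\qquad\sum_y\|\nabla P(y|x,\theta)\|\le B_\psi .
\end{equation}
\item The functions $\pi,\eta,h,w^*$ are bounded and have bounded continuous
derivatives. The bounds depend only on $\PB$, $B_\psi$, $r$ and $\Phi$.
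\end{enumerate}
\end{lemma}

We write $B_{\eta_1}$ and $B_{w_1}$ for these bounds on the norms of $\nabla\eta$
and of the Jacobian of $w^*$.

\section{The Single Time Scale Algorithm and Its Convergence}\label{sec:main}

\subsection{The Gradient and the TD Signal Modulo Constants}

Define the linear map $D(\theta):\R^{\XS}\to\R^K$ by
\[
Df\triangleq\sum_{x,y}\pi(x|\theta)\,\nabla P(y|x,\theta)\,f(y),
\]
and, for a TD parameter $0\le\lambda<1$, the matrices
\[
G\triangleq\Phi'\Pi\sum_{k\ge0}\lambda^kP^k,\qquad
M\triangleq(1-\lambda)\sum_{k\ge0}\lambda^kP^{k+1},\qquad
Q\triangleq\Pi(I-M).
\]
Comparing powers of $P$ gives $G(I-P)=\Phi'Q$. The map $D$ drives the actor and $Q$
drives the critic. The following two lemmas control both by the same seminorm. The
identity in the first is the policy gradient formula \citep{MT01}.

\begin{lemma}\label{lem:actor}
We have $\nabla\eta=Dh$, and $\|Df\|\le B_\psi\sn f$ for all $f\in\R^{\XS}$.
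\end{lemma}

\begin{lemma}\label{lem:critic}
There is $\kappa>0$, depending only on $\PB$ and $\lambda$, such that for all
$\theta$ and all $f,\rho\in\R^{\XS}$,
\[
f'Qf\ge\kappa\sn f^2,\qquad|\rho'Qf|\le2\|\rho\|_\Pi\sn f .
\]
\end{lemma}

\subsection{The Updates}

Let $\Psi_w$ be the componentwise projection onto the box $W=[-B_w,B_w]^L$, and put
$H=\R^K\times W\times\R$. Algorithm \ref{alg} is the algorithm of \citet{DM09}. Its
iterate is $z_n=(\theta_n,w_n,\ee_n)\in H$.

\begin{algorithm}
Fix $\Gamma_w,\Gamma_\eta>0$, $0\le\lambda<1$, $z_0\in H$, and $e_{-1}=0$.
For $n=0,1,\dots$, draw $u_n\sim\mu(\cdot|x_n,\theta_n)$ and
$x_{n+1}\sim P(\cdot|x_n,u_n)$, and set
\begin{align*}
\textbf{Critic:}&& \de_n&=r(x_n)-\ee_n+\phi(x_{n+1})'w_n-\phi(x_n)'w_n,\\
&& e_n&=\lambda e_{n-1}+\phi(x_n),\\
&& \ee_{n+1}&=\ee_n+\gamma_n\Gamma_\eta\,(r(x_n)-\ee_n),\\
&& w_{n+1}&=\Psi_w\bigl[w_n+\gamma_n\Gamma_w\de_ne_n\bigr],\\
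\textbf{Actor:}&& \theta_{n+1}&=\theta_n+\gamma_n\psi(x_n,u_n,\theta_n)\,\de_n .
\end{align*}
\caption{Single time scale TD($\lambda$) actor critic}\label{alg}
\end{algorithm}

\begin{assumption}\label{as:steps}
The numbers $\gamma_n>0$ satisfy $\sum_n\gamma_n=\infty$ and
$\sum_n\gamma_n^2<\infty$.
\end{assumption}

\begin{assumption}\label{as:box}
The box $W$ contains $w^*(\theta)$ for every $\theta$.
\end{assumption}

By Lemma \ref{lem:regular}, Assumption \ref{as:box} holds once $B_w$ is large. It is
the choice of $B_w$ made in Section 4.3.1 and Appendix D of \citet{DM09}.

\subsection{Convergence of the Algorithm}

\subsubsection{From the Algorithm to the ODE}

Consider the system
\begin{equation}\label{eq:ode}
\left\{
\begin{aligned}
\dot\theta&=D(\theta)\Phi w,\\
\dot w&=\Psi_w\bigl[\Gamma_w\,G(\theta)\bigl(r-\ee\one+(P(\theta)-I)\Phi w\bigr)\bigr],\\
\dot{\ee}&=\Gamma_\eta\,(\eta(\theta)-\ee),
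\end{aligned}\right.
\end{equation}
where $\Psi_w$, applied to a velocity, cancels the components which point out of
$W$. Let $g(z)$ be the right-hand side without $\Psi_w$. A locally absolutely
continuous path in $H$ solves \eqref{eq:ode} if and only if, at almost every time,
\begin{equation}\label{eq:vi}
(\dot z-g(z))'(z-q)\le0\qquad\text{for all }q\in H .
\end{equation}
Indeed, \eqref{eq:vi} says that a coordinate away from its bounds moves according to
$g$, and that $g$ does not point inward in a coordinate at one of its bounds. In the
latter case the coordinate is at an extremum, so its derivative is zero.

System \eqref{eq:ode} is the ODE of \citet{DM09}. With their $A=-\Phi'Q\Phi$ and
$b=G(r-\eta\one)$, the bracket equals $\Gamma_w(Aw+b+(\eta-\ee)G\one)$. By Lemma
\ref{lem:actor}, the first line is $\dot\theta=\nabla\eta+D(\Phi w-h)$, and the last
term is the stationary mean of $\psi$ times the estimated TD minus the exact
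TD.\footnote{This is the sign derived in their Appendix C. Their theorem prints the
opposite sign. Our proof of Theorem \ref{thm:bound} uses only the norm of this term,
so it applies with either sign.} All the coefficients are continuous in $\theta$, by
Lemma \ref{lem:regular} and the uniform convergence of the series in $\lambda$.

\begin{theorem}\label{thm:ode}
Under Assumptions \ref{as:chain}--\ref{as:steps}, with probability one the set
$\Lambda$ of limit points of $\{z_n\}$ is invariant: through each of its points
passes a solution of \eqref{eq:ode} which is defined on $\R$ and stays in $\Lambda$.
The iterates converge to $\Lambda$ if $\{\theta_n\}$ is bounded, and in general along
every subsequence on which $\theta_n$ is bounded.
\end{theorem}

The proof is in Appendix \ref{app:ode}. The reference to boundedness spells out what
convergence to an invariant set means when $\theta$ is unconstrained. It is implicit
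in \citet{DM09}, who obtain the statement from Theorem 6.1.1 of \citet{KY97}, a result
about bounded iterates. Corollary \ref{cor} below deals with unbounded $\theta_n$.

\subsubsection{The Asymptotic Behavior of the ODE}

Let $R=2\sqrt L\,B_w$ be the diameter of $W$, and let
$B_e=\max_x\|\phi(x)\|/(1-\lambda)$. The constants
\[
B_1\triangleq\frac{B_\psi^2RB_{w_1}}{\kappa},\qquad
B_2\triangleq\frac{B_\psi^2RB_eB_{\eta_1}}{\kappa},\qquad
B_3\triangleq\frac{2B_\psi}{\kappa}
\]
do not depend on $\Gamma_w$, $\Gamma_\eta$, or the initial condition.

\begin{theorem}\label{thm:bound}
Let Assumptions \ref{as:chain}--\ref{as:features} and \ref{as:box} hold, let
$\Gamma_w,\Gamma_\eta>0$ be arbitrary, and set
\[
\Bg\triangleq\frac{B_1}{\Gamma_w}+\frac{B_2}{\Gamma_\eta}+B_3\,\eps .
\]
Then every solution of \eqref{eq:ode} satisfies
\[
\limsup_{T\to\infty}\frac1T\int_0^T\|\nabla\eta(\theta(t))\|^2\,dt\le\Bg^2,
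\qquad\text{and hence}\qquad
\liminf_{t\to\infty}\|\nabla\eta(\theta(t))\|\le\Bg .
\]
\end{theorem}

The second inequality is the theorem of \citet{DM09}. The first shows that the bound
also holds in mean square over time. The proof, in Appendix \ref{app:bound}, consists
of checking that
\[
V=-2\eta(\theta)+\frac{c_1}{\Gamma_w}\|w-w^*(\theta)\|^2
+\frac{c_2}{\Gamma_\eta}|\ee-\eta(\theta)|
\]
satisfies $\dot V\le\Bg^2-\|\nabla\eta\|^2$ for suitable constants $c_1,c_2$.

The original bound is stated for the ODE. As a supplement, we transfer it to the
iterates in Appendix \ref{app:cor}.

\begin{corollary}\label{cor}
Under Assumptions \ref{as:chain}--\ref{as:box}, we have
$\liminf_n\|\nabla\eta(\theta_n)\|\le\Bg$ almost surely on the event that
$\{\theta_n\}$ has a bounded subsequence. If $\nabla P$ is uniformly continuous, the
inequality holds with probability one.
\end{corollary}

By \eqref{eq:gradP}, $\nabla P$ is uniformly continuous when $\nu$ is finite (for
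example, when $\US$ is finite) and $\mu$ has bounded second derivatives. The latter is
assumed throughout \citet{DM09}.

\section{A Comparison to Other Convergence Proofs}\label{sec:comparison}

\subsection*{The Critic's Target}

The proofs of \citet{DM09}, \citet{CSY21}, \citet{OG23} and \citet{CZ23} all track the
TD fixed point $-A^{-1}b$. They therefore need $A$ to be uniformly negative definite,
and they need estimates on the dependence of the fixed point on $\theta$. In
\citet{DM09} the gradient bound takes eight lemmas. The three later papers use second
order smoothness and a restriction on the step size ratio. In return they obtain
finite time rates with no residual $1/\Gamma$ terms, which we do not claim. Their
results concern TD(0), and do not give Theorem \ref{thm:bound} for all $\lambda$,
$\Gamma_w$, $\Gamma_\eta$ and $\Phi$.

We never show that $w$ is close to any target. The factor $\|w-w^*\|$ is simply
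bounded by the diameter of $W$, and the matrix $A$ is never inverted.

\subsection*{Features Which Span the Constant Vector}

If $\Phi w=\one$ for some $w$, then $Aw=0$ and $A$ is singular. Assumption
\ref{as:features} allows this. It happens for a lookup table, and also in the
simulations of \citet{DM09}, where all feature vectors are binary with the same number
of ones. Their Appendix D derives negative definiteness from the inequality
$\|Pf\|_\Pi<\|f\|_\Pi$, which fails for $f=\one$. Our proof shows that the theorem
remains true in this case, with no change to the algorithm and no separate argument.

\subsection*{The Noise}

\citet{DM09} verify seven hypotheses of a general theorem, using regeneration cycles
and moments of return times. The Markovian analysis of \citet{CZ23} uses geometric
mixing estimates for the noise in each of the three updates. Here a single
averaging argument, at a fixed delay, serves all three updates and the eligibility
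trace. It needs no mixing rate and no monotonicity of the step sizes. The outside
facts used are the convergence theorems for finite Markov chains and for
$L^2$-bounded martingales, and the theorems of Dini and Arzel\`a--Ascoli.

\section{Discussion and Future Work}\label{sec:discussion}

The single time scale bound comes from one balance: the critic dissipates the
seminorm in which the actor feels its error, and the actor's progress pays for moving
the critic's target. Like the original theorem, the result controls the gradient and
does not distinguish local maxima from other stationary points. The constants $B_1$
and $B_2$ grow with the box $W$, so the argument does not apply as it stands to a
critic without projection. It would be interesting to find an equally short proof in
that case, and to determine when $\liminf$ can be replaced by $\limsup$.

\appendix
\bigskip
\begin{center}\textbf{\Large APPENDIX}\end{center}

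\section{Proofs of Lemmas \ref{lem:regular}--\ref{lem:critic}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:regular}}

1. Integrating $\|\nabla\mu\|\le B_\psi\mu$ along a segment gives
$\mu(u|x,\vartheta)\le e^{B_\psi\|\vartheta-\theta\|}\mu(u|x,\theta)$. For $\vartheta$
near $\theta$, the gradient $\nabla\mu(\cdot|x,\vartheta)$ is thus dominated by a
multiple of the integrable function $\mu(\cdot|x,\theta)$. So we may differentiate
under the integral, and the derivative is continuous. Summing over $y$ gives the bound
in \eqref{eq:gradP}.

2. For $P\in\PB$ the matrix $I-P+\one\one'$ is invertible. Indeed, if it annihilates
$f$, multiplication by $\pi'$ gives $\one'f=0$. Then $Pf=f$, so $f$ is constant by
irreducibility, and $f=0$. Denoting the inverse by $Z$, substitution shows that
\[
\pi'=\one'Z,\qquad\eta=\one'Zr,\qquad h=Zr-(Zr)(x^*)\one .
\]
Also $\Phi'\Pi\Phi$ is invertible, since $\pi>0$. Hence $\pi,\eta,h,w^*$ are rational
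functions of the entries of $P$ whose denominators do not vanish on the compact set
$\PB$. They are smooth near $\PB$, and bounded on it together with their derivatives.
Part 1 and the chain rule finish the proof. \qed

\subsection{Proof of Lemma \ref{lem:actor}}

Differentiating \eqref{eq:poisson} gives
$(I-P)\partial_ih-(\partial_iP)h=-(\partial_i\eta)\one$. Multiplying by $\pi'$ yields
$\partial_i\eta=\pi'(\partial_iP)h$, that is, $\nabla\eta=Dh$. Since $P\one=\one$ for
all $\theta$, we have $D\one=0$. By \eqref{eq:gradP},
$\|Df\|=\|D(f-c\one)\|\le B_\psi\|f-c\one\|$ for every $c$. \qed

\subsection{Proof of Lemma \ref{lem:critic}}

For $P\in\PB$ the matrix $M$ is stochastic and $\pi'M=\pi'$. Therefore
\[
f'Qf=\frac12\sum_{x,y}\pi(x)M(x,y)\,(f(x)-f(y))^2 .
\]
This is unchanged when a constant is added to $f$. It is positive for nonconstant $f$,
because $M\ge(1-\lambda)P$ entrywise and $P$ is irreducible. By continuity it has a
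lower bound $\kappa>0$ on the compact set $\{(P,f):P\in\PB,\ \one'f=0,\ \|f\|=1\}$,
which proves the first inequality. For the second, each entry of
$(I-M)f=(I-M)(f-c\one)$ is at most $2\sn f$ in absolute value, and
$\sum_x\pi(x)|\rho(x)|\le\|\rho\|_\Pi$. \qed

\section{Proof of Theorem \ref{thm:ode}}\label{app:ode}

The point $z_{n+1}$ is the Euclidean projection of $z_n+\gamma_nY_n$ onto $H$, where
\[
Y_n=\bigl(\psi(x_n,u_n,\theta_n)\de_n,\ \ \Gamma_w\de_ne_n,\ \
\Gamma_\eta(r(x_n)-\ee_n)\bigr).
\]
We have $w_n\in W$ and $\|e_n\|\le B_e$. Once $\gamma_n\Gamma_\eta\le1$, the value
$\ee_{n+1}$ is a convex combination of $\ee_n$ and $r(x_n)$. So $\ee_n$ and $Y_n$ are
bounded by deterministic constants, and $\|z_{n+1}-z_n\|\le B_Y\gamma_n$, where $B_Y$
is the bound on $\|Y_n\|$.

Let $\F_n=\sigma(x_0,u_0,\dots,u_{n-1},x_n)$. Let $\chi_n\in\R^{\XS}$ be the indicator
vector of $x_n$, with $\chi_n=0$ for $n<0$. For a vector $p$ and a matrix $S$ put
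\[
\Xi(z;p,S)=\Bigl(\bigl(p'\,\partial_iP(\theta)\,\Phi w\bigr)_{i\le K},\ \
\Gamma_wS\bigl(r-\ee\one+(P(\theta)-I)\Phi w\bigr),\ \
\Gamma_\eta\,p'(r-\ee\one)\Bigr).
\]
This is continuous in $z$ and linear in $(p,S)$, and
$g(z)=\Xi(z;\pi(\theta),G(\theta))$. By \eqref{eq:gradP}, summed over $y$, the vector
$\psi(x_n,u_n,\theta_n)$ has conditional mean zero given $\F_n$. Only the term
$\phi(x_{n+1})'w_n$ of $\de_n$ therefore contributes to the actor's mean update, and
\eqref{eq:gradP} gives $\E[Y_n|\F_n]=\Xi(z_n;\chi_n,e_n\chi_n')$. Thus
\begin{equation}\label{eq:noise}
Y_n-g(z_n)=\bigl(Y_n-\E[Y_n|\F_n]\bigr)
+\Xi\bigl(z_n;\ \chi_n-\pi(\theta_n),\ e_n\chi_n'-G(\theta_n)\bigr).
\end{equation}

\subsection{Averaging}

Let $t_n=\sum_{k<n}\gamma_k$, and extend any sequence to continuous time by
$a(t)=a_n$ on $[t_n,t_{n+1})$. Call a bounded sequence \emph{negligible} if
$\int_s^{s+T}a(t)\,dt\to0$ as $s\to\infty$, for every $T>0$. This holds if
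$\sum_n\gamma_na_n$ converges. Negligible sequences form a linear space. This space is
closed under approximation in the seminorm $\limsup_n\|a_n\|$, because
$\limsup_s\|\int_s^{s+T}a\|\le T\limsup_n\|a_n\|$.

\begin{lemma}\label{lem:average}
With probability one, the sequences $Y_n-\E[Y_n|\F_n]$, $\chi_n-\pi(\theta_n)$ and
$e_n\chi_n'-G(\theta_n)$ are negligible.
\end{lemma}

\begin{proof}
Let $J_n$ be uniformly bounded and $\F_{n+1}$-measurable, and fix $m\ge0$. Along each
residue class modulo $m+1$, the terms $J_n-\E[J_n|\F_{n-m}]$, $n\ge m$, are bounded
martingale differences. As $\sum_n\gamma_n^2<\infty$, their sum with weights
$\gamma_n$ converges almost surely. Hence
\begin{equation}\label{eq:lag}
J_n-\E[J_n|\F_{n-m}]\quad\text{is almost surely negligible.}
\end{equation}
Taking $J_n=Y_n$ and $m=0$ settles the first sequence.

Now fix $k\ge0$, take $J_n=\chi_{n-k}\chi_n'$, and let $m\ge k$. For $n-m\le i\le n$,
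the distance $\|\theta_i-\theta_{n-m}\|$ has a deterministic bound which tends to zero
as $n\to\infty$. The maps $P(\cdot)$ and $\pi(\cdot)$ are Lipschitz, and
$\E[\chi_{i+1}'|\F_i]=\chi_i'P(\theta_i)$. Conditioning $m$ times, we get, with
$P=P(\theta_{n-m})$,
\[
\E[J_n(x,y)|\F_{n-m}]=P^{m-k}(x_{n-m},x)\,P^k(x,y)+o(1).
\]
So each entry of $\E[J_n|\F_{n-m}]-\Pi(\theta_n)P(\theta_n)^k$ is at most
$\delta_{m-k}+o(1)$ in absolute value, where
\[
\delta_l=\max_{P\in\PB}\ \max_{x,y}|P^l(x,y)-\pi_P(y)|
\]
and $\pi_P$ is the stationary distribution of $P$. The inner maximum is continuous in
$P$. It is nonincreasing in $l$, since the rows of $P^{l+1}$ are averages of those of
$P^l$, and it tends to zero by Assumption \ref{as:chain}. Dini's theorem gives
$\delta_l\to0$. Using \eqref{eq:lag} and letting $m\to\infty$, we conclude that
\[
\chi_{n-k}\chi_n'-\Pi(\theta_n)P(\theta_n)^k
\]
is almost surely negligible, for every $k$. For $k=0$ its diagonal is the second
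sequence. Multiplying by $\lambda^k\Phi'$ and summing over $k$ gives the third, since
the series converges uniformly in $n$.
\end{proof}

\subsection{Passing to the Limit}\label{app:limit}

Fix a sample path on which Lemma \ref{lem:average} holds, and let
$z_{n_j}\to\bar z\in\Lambda$. Put $z^j(t)=z(t_{n_j}+t)$ and $Y^j(t)=Y(t_{n_j}+t)$. On
every compact interval, $z^j$ is within $o(1)$ of its linear interpolation, which is
$B_Y$-Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence converges locally
uniformly to a Lipschitz path $\zeta:\R\to\Lambda$ with $\zeta(0)=\bar z$.

Let $q\in H$. Projection onto $H$ does not increase the distance to $q$, so
\[
\|z_{n+1}-q\|^2\le\|z_n-q\|^2+2\gamma_nY_n'(z_n-q)+B_Y^2\gamma_n^2 .
\]
Summing gives, for $s<t$ and $j\to\infty$,
\[
\|z^j(t)-q\|^2-\|z^j(s)-q\|^2\le2\int_s^t(Y^j)'(z^j-q)\,d\tau+o(1).
\]
By \eqref{eq:noise}, $(Y^j-g(z^j))'(z^j-q)$ is a finite sum of products
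$a(t_{n_j}+\tau)\,c_j(\tau)$, where $a$ is negligible and $c_j$ converges uniformly on
$[s,t]$ to a continuous function. Approximating that function by step functions shows
that the integral of each product tends to zero. Therefore
\[
\|\zeta(t)-q\|^2-\|\zeta(s)-q\|^2\le2\int_s^tg(\zeta)'(\zeta-q)\,d\tau .
\]
Dividing by $t-s$ and letting $t\downarrow s$ gives \eqref{eq:vi} wherever $\zeta$ is
differentiable. So $\zeta$ solves \eqref{eq:ode}, and $\Lambda$ is invariant. The last
assertion of the theorem holds because a bounded sequence converges to its set of
limit points. \qed

\section{Proof of Theorem \ref{thm:bound}}\label{app:bound}

Along a solution of \eqref{eq:ode}, write
\[
f=\Phi w-h,\qquad\rho=\Phi w^*-h,\qquad\Delta=\ee-\eta,\qquad v=\|\dot\theta\| .
\]
The following three inequalities hold at almost every time.

\paragraph{The actor.}
By Lemma \ref{lem:actor}, $\|\dot\theta-\nabla\eta\|=\|Df\|\le B_\psi\sn f$. Squaring,
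and using $\dot\eta=\nabla\eta'\dot\theta$, gives
\begin{equation}\label{eq:one}
-2\dot\eta\le-\|\nabla\eta\|^2-v^2+B_\psi^2\sn f^2 .
\end{equation}

\paragraph{The critic's weights.}
By \eqref{eq:poisson} and $G(I-P)=\Phi'Q$, the $w$-component of $g$ is
$-\Gamma_w(\Phi'Qf+\Delta\,G\one)$, and $\|G\one\|=\|\Phi'\pi\|/(1-\lambda)\le B_e$.
By Assumption \ref{as:box} we may take $q=(\theta,w^*,\ee)$ in \eqref{eq:vi}. Since
$\Phi(w-w^*)=f-\rho$, $\|w-w^*\|\le R$ and $\|\dot w^*\|\le B_{w_1}v$, we get
\[
\frac1{\Gamma_w}\frac{d}{dt}\|w-w^*\|^2
\le-2(f-\rho)'Qf+2RB_e|\Delta|+\frac{2RB_{w_1}}{\Gamma_w}\,v .
\]
By Lemma \ref{lem:critic}, the first term on the right is at most
$-2\kappa\sn f^2+4\eps\sn f\le-\kappa\sn f^2+4\eps^2/\kappa$. Hence
\begin{equation}\label{eq:two}
\frac1{\Gamma_w}\frac{d}{dt}\|w-w^*\|^2
\le-\kappa\sn f^2+\frac{4\eps^2}{\kappa}+2RB_e|\Delta|
+\frac{2RB_{w_1}}{\Gamma_w}\,v .
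\end{equation}

\paragraph{The critic's average reward.}
We have $\dot\Delta=-\Gamma_\eta\Delta-\nabla\eta'\dot\theta$. The function $|\Delta|$
is locally absolutely continuous, and at a zero of $\Delta$ its derivative vanishes if
it exists. So
\begin{equation}\label{eq:three}
\frac1{\Gamma_\eta}\frac{d}{dt}|\Delta|\le-|\Delta|+\frac{B_{\eta_1}}{\Gamma_\eta}\,v .
\end{equation}

\paragraph{The sum.}
Let $c_1=B_\psi^2/\kappa$ and $c_2=2c_1RB_e$. Add \eqref{eq:one}, $c_1$ times
\eqref{eq:two}, and $c_2$ times \eqref{eq:three}. The terms in $\sn f^2$ and
$|\Delta|$ cancel. With
\[
V=-2\eta+\frac{c_1}{\Gamma_w}\|w-w^*\|^2+\frac{c_2}{\Gamma_\eta}|\Delta|,
\qquad\beta=\frac{B_1}{\Gamma_w}+\frac{B_2}{\Gamma_\eta},
\]
what remains is
\[
\dot V\le-\|\nabla\eta\|^2-v^2+2\beta v+B_3^2\eps^2
\le-\|\nabla\eta\|^2+\beta^2+B_3^2\eps^2
\le-\|\nabla\eta\|^2+\Bg^2 .
\]
Since $V\ge-2B_r$, integration yields
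\[
\frac1T\int_0^T\|\nabla\eta(\theta(t))\|^2\,dt\le\Bg^2+\frac{V(0)+2B_r}{T},
\]
and the theorem follows on letting $T\to\infty$. \qed

\section{Proof of Corollary \ref{cor}}\label{app:cor}

Fix a sample path on which Lemma \ref{lem:average} holds, and let $\delta>0$. If
$\{\theta_n\}$ has a bounded subsequence, then $\Lambda$ is not empty, and by Theorem
\ref{thm:ode} it contains a solution. By Theorem \ref{thm:bound}, some point of this
solution has $\|\nabla\eta\|<\Bg+\delta$. It is a limit point of the iterates, so
$\|\nabla\eta(\theta_n)\|<\Bg+\delta$ infinitely often.

If $\nabla P$ is uniformly continuous, we move the origin to $\theta_j$. By the
Arzel\`a--Ascoli theorem, a subsequence of the maps $P(\theta_j+\cdot)$ converges
locally uniformly, together with first derivatives, to a continuously differentiable
map $P_\infty:\R^K\to\PB$ which satisfies the bound in \eqref{eq:gradP}. The functions
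$\Xi$, $g$ and $\nabla\eta$ depend on $\theta$ only through, and continuously on,
$(P,\nabla P)$. Their translates therefore converge locally uniformly to the
corresponding functions for $P_\infty$. The argument of Section \ref{app:limit},
applied to the paths $z(t_j+\cdot)-(\theta_j,0,0)$, now shows that a further
subsequence converges to a solution of \eqref{eq:ode} for $P_\infty$.

The proof of Theorem \ref{thm:bound} applies to this solution with the same constants.
Indeed, it uses the policy only through the map $P(\cdot)$ and the bound in
\eqref{eq:gradP}, and the conditions $w^*\in W$ and $\|\Phi w^*-h\|_\Pi\le\eps$ extend
to all of $\PB$ by continuity. So at some time $t$ the gradient along this solution
has norm less than $\Bg+\delta$. That gradient is the limit of
$\nabla\eta(\theta(t_j+t))$ along the subsequence, and again
$\|\nabla\eta(\theta_n)\|<\Bg+\delta$ infinitely often. \qed

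\end{document}
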